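\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Distributed State Certification with Interaction:\\ Tight Bounds for Multi-Round Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed quantum state certification, each of $m$ nodes holds one copy of an unknown $d$-dimensional state $\rho$, and a central node must decide whether $\rho=\sigma$ or $\|\rho-\sigma\|_1\ge\eps$. Chen showed that $m=\Theta(d^2/(2^{n_q+n_c/2}\eps^2))$ when the nodes share public coins and each sends a single message of $n_c$ bits and $n_q$ qubits, with $n_c+n_q\le\log d$. We extend the lower bound to interactive protocols. It holds for any number of rounds of two-way communication with $n_c$ bits and $n_q$ qubits per link. It also holds when all bits are broadcast and classical feedback from the central node is free, provided that each node exchanges its qubits in one final session. With free feedback and an arbitrary schedule, it holds whenever $n_c+2n_q\le\max\{\frac23\log(d/\eps^2),\,4\log(1/\eps)\}$. In all of these settings, the known one-message protocol is therefore optimal up to a constant factor.
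\end{abstract}

\section{Introduction}

State certification asks whether a source produces the quantum state that it is supposed to produce.

\begin{definition}[Quantum State Certification]
Let $\sigma$ be a known $d$-dimensional state and let $\eps\in(0,1]$. A procedure that consumes copies of an unknown state $\rho$ \emph{$\eps$-certifies} $\sigma$ if it accepts with probability at least $2/3$ when $\rho=\sigma$, and with probability at most $1/3$ when $\|\rho-\sigma\|_1\ge\eps$. The \emph{sample complexity} of the task is the number of copies needed for the worst $\sigma$.
\end{definition}

A tester who holds all the copies needs $\Theta(d/\eps^2)$ of them \cite{OW15,BOW19}. Doosti, Sweke and Wadhwa \cite{DSW26} proposed a distributed version of the task. There are $m$ nodes with one copy each. Every node sends one message of $n_c$ bits and $n_q$ qubits to a central node, which then decides. We call such protocols \emph{simultaneous}. Chen determined their sample complexity in the presence of public coins.

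\begin{theorem}[{\cite{Che26}; see also \cite[Theorem 1.3]{CDSW26}}]\label{thm:chen}
Let $d\ge6$, let $1\le n_c+n_q\le\lfloor\log d\rfloor$, and let $\eps$ be at most a sufficiently small constant. The sample complexity of $\eps$-certification by public-coin simultaneous protocols is $\Theta\big(\frac{d^2}{2^{n_q+n_c/2}\eps^2}\big)$.
\end{theorem}

The lower bound depends on the messages being produced independently once the coins are fixed. A network can do much more than this. The central node can measure part of what it has received and tell the nodes what to look for next. It can return to a node many times, hand one node's qubits to another, or distribute entanglement. This leads to the question we study.

\begin{framed}\itshape
\noindent If each node may still communicate only a few bits and qubits, can interaction reduce the number of copies needed for state certification?
\end{framed}

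\begin{definition}[Interactive Protocols]\label{def:int}
Each of $m$ nodes starts with one copy of $\rho$. The nodes and the central node have arbitrarily large finite-dimensional quantum memories, and they share public coins. An \emph{$(n_c,n_q)$-interactive protocol} consists of boundedly many steps of the following kinds.
\begin{enumerate}
\item The central node applies an instrument with finitely many outcomes to its memory and announces the outcome.
\item A node applies a two-outcome instrument to its memory and announces the resulting bit.
\item A node sends a qubit to the central node, or the central node sends a qubit to a node. The sender may first apply any channel to its memory.
\end{enumerate}
Announcements are seen by everyone. The coins and the announcements so far determine the next step and the operation used in it, and at the end they determine the verdict. In every execution, each node announces at most $n_c$ bits, and sends or receives at most $n_q$ qubits in total. Announcements of the central node are free.
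\end{definition}

Here and below, ``node'' on its own never refers to the central node. We single out two subclasses, both of which contain all simultaneous protocols.

\begin{definition}[Two-Way and Single-Session Protocols]
An interactive protocol is:
\begin{itemize}
\item \emph{two-way}, if the nodes also pay for the bits they read. That is, for each value of the coins, each node runs a program whose instructions are to send or receive a bit or a qubit. The next instruction, and the local operation that goes with it, depend only on the bits that this node has sent and received, of which there are at most $n_c$ in total. The central node advances the programs in any adaptive order.
\item \emph{single-session}, if in every execution and for every node $i$, no other node takes part in a step between the first qubit transfer of $i$ and the last step of $i$.
\end{itemize}
\end{definition}

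The two-way model keeps the budget of each link as in \cite{DSW26,Che26}, but allows it to be spent in either direction and over any number of rounds. In a single-session protocol, a node hears everything and may speak classically at many different times. It then has one quantum conversation with the central node, possibly of many rounds, and leaves. This covers sequential protocols with classical and quantum feedback. It also covers blackboard protocols in which the central node examines the qubits only at the end.

\subsection{Our Results}

Throughout, $d\ge2$ and $0<\eps\le\eps_0$ for a sufficiently small absolute constant $\eps_0$. All our lower bounds hold already for $\sigma=I/d$, and their constants do not depend on the number of rounds. The first one removes the assumption of simultaneous one-way messages from Theorem~\ref{thm:chen}.

\begin{theorem}[Two-Way Lower Bound]\label{thm:twoway}
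Every two-way $(n_c,n_q)$-protocol that $\eps$-certifies $I/d$ has $m=\Omega\big(\frac{d^2}{2^{n_q+n_c/2}\eps^2}\big)$.
\end{theorem}

The other two allow free feedback. To state them for all budgets, write $K=2^{n_c}$, $d_q=2^{n_q}$, and
\[
\kappa=\min\{Kd_q^2,\ d\,d_q,\ d^2\}.
\]
When $n_c+n_q\le\log d$ we have $\sqrt\kappa=2^{n_q+n_c/2}$.

\begin{theorem}[Single-Session Lower Bound]\label{thm:session}
Every single-session $(n_c,n_q)$-protocol that $\eps$-certifies $I/d$ has $m=\Omega\big(\frac{d^2}{\sqrt\kappa\,\eps^2}\big)$.
\end{theorem}

\begin{theorem}[General Interactive Lower Bound]\label{thm:general}
Every $(n_c,n_q)$-interactive protocol that $\eps$-certifies $I/d$ has
\[
m=\Omega\left(\frac{d^2}{\sqrt\kappa\,\eps^2}\cdot\min\left\{1,\ \Big(\frac{d}{\eps^2\sqrt\kappa\,\min\{\kappa,d\}}\Big)^{1/3}\right\}\right).
\]
In particular, $m=\Omega\big(\frac{d^2}{\sqrt\kappa\,\eps^2}\big)$ whenever $\kappa\le\max\{(d/\eps^2)^{2/3},\ \eps^{-4}\}$.
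\end{theorem}

The last condition holds for every $\eps$ if $n_c+2n_q\le\frac23\log d$, and for every budget if $\eps\le d^{-1/2}$. When it fails, we do not know whether Theorem~\ref{thm:general} is tight.

Matching upper bounds come from Theorem~\ref{thm:chen}. Apply it with $n_q'=\min\{n_q,\lfloor\log d\rfloor\}$ qubits and $n_c'=\min\{n_c,\lfloor\log d\rfloor-n_q'\}$ bits, and note that $2^{n_c'+2n_q'}\ge\kappa/4$.

\begin{corollary}
Let $d\ge6$ and $n_c+n_q\ge1$. In each row of Table~\ref{tab}, the sample complexity of $\eps$-certification is $\Theta\big(\frac{d^2}{\sqrt\kappa\,\eps^2}\big)$, and a simultaneous protocol attains it.
\end{corollary}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Protocols & Rounds & Classical feedback & Range of the tight bound & Reference\\ \hline
Simultaneous & one & none & $n_c+n_q\le\log d$ & \cite{Che26,CDSW26}\\ \hline
Two-way & any & counted in $n_c$ & $n_c+n_q\le\log d$ & Theorem~\ref{thm:twoway}\\
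Single-session & any & free & all $n_c,n_q$ & Theorem~\ref{thm:session}\\
All interactive & any & free & $\kappa\le\max\{(d/\eps^2)^{2/3},\eps^{-4}\}$ & Theorem~\ref{thm:general}\\ \hline
\end{tabular}
\caption{Settings in which the sample complexity is $\Theta(d^2/(\sqrt\kappa\,\eps^2))$. The first row is prior work.}
\label{tab}
\end{table}

\subsection{Our Techniques}

The lower bounds of \cite{DSW26,Che26,CDSW26} use the quantum Ingster--Suslina method, which factorizes a $\chi^2$-divergence over the nodes. Interaction destroys this factorization. We work with the acceptance probability $p(\rho)$ instead.

\paragraph{Reduction to a Laplacian.}
Let $\rho$ perform a Brownian motion started at $I/d$. A correct protocol makes $p$ drop by a constant, so the Laplacian of $p$ is large at some state $\rho^*\succeq I/(2d)$. Local noise, which costs no communication, moves $\rho^*$ back to $I/d$. It thus suffices to bound a single second-order quantity. For two-way protocols, counting dimensions then finishes the proof.

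\paragraph{Local projectors.}
Free feedback defeats the dimension count, since a node can be told to perform arbitrarily many different measurements. We purify each copy with a reference system. The Laplacian becomes the expectation of a sum of swap operators on the references. Given the transcript, each node and its reference lie in a subspace of dimension at most $d_q$, and we insert the projectors onto these subspaces into a second-moment calculation. Although the projectors depend on the transcript, they disappear from most terms, and those terms vanish by no-signalling.

\paragraph{Overlaps between nodes.}
What remains is the overlap of one node's reference with another node's subspace. It can be large only if the protocol steers many references towards common directions. For single-session protocols, we exclude this with a matrix Chernoff bound, stopping each node just before its session. For general protocols, we use Cauchy--Schwarz and a bound on how pure the joint memory of two nodes can become.

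\subsection{Related Work}

The closest work is \cite{DSW26,Che26} and the joint paper \cite{CDSW26}, which also determines the private-coin complexity up to a factor $\sqrt{\log d}$. All three treat simultaneous protocols. To our knowledge, no lower bound beyond the centralized one was known for this problem when both interaction and quantum messages are allowed.

When $n_q=0$ and each node speaks once, the model is that of single-copy measurements with $K$ outcomes. Liu and Acharya \cite{LA24} settled its non-adaptive version. Adaptive measurements are treated in \cite{CLHL22} with no bound on $K$, and \cite{ADLY26} gives a lower bound framework for restricted adaptive measurements. We claim no novelty for this special case. For classical distributions, Acharya et al.\ \cite{ACLST22} showed that sequential interaction does not help identity testing under communication constraints.

Several of our tools are borrowed. Deducing indistinguishability from a second-order bound, for a class closed under restrictions, is an idea of Raz and Tal \cite{RT19} and Chattopadhyay et al.\ \cite{CHLT19}. We adapt the stopped Brownian motion version due to Wu \cite{Wu20}, with local noise in the role of restrictions. Second-order bounds for classical two-party protocols appear in \cite{GSTW23}. The factorization of a protocol into local operators goes back to Yao \cite{Yao93} and Kremer \cite{Kre95}. Our sum of swaps is, up to an affine change, the purity estimator of \cite{BOW19}, and our matrix Chernoff argument is that of Tropp \cite{Tro12}.

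\section{Preliminaries}

We write $\log$ for the binary logarithm, $\|\cdot\|_p$ for Schatten norms, and $X_+$ for the positive part of a Hermitian $X$. Operators act as the identity on registers that are not mentioned. Put $D=d^2-1$, and fix Hermitian $d\times d$ matrices $P_0=I,P_1,\dots,P_D$ with $\tr[P_aP_b]=d\,\delta_{ab}$. If $F$ is the swap operator, and $Y$ acts on $A\otimes N$ with $A=\mathbb C^d$, then
\begin{equation}\label{eq:basis}
\sum_{a=0}^DP_a\otimes P_a=dF,\qquad \sum_{a=0}^DP_aYP_a=d\,I_A\otimes\tr_AY .
\end{equation}

\begin{lemma}[Lieb \cite{Lie73}]\label{lem:lieb}
For every Hermitian matrix $Y$, the map $X\mapsto\tr\exp(Y+\ln X)$ is concave on positive definite matrices.
\end{lemma}

\subsection{Protocols in Normal Form}\label{sec:normal}

Once the coins are fixed, a protocol is a finite tree. Each internal vertex specifies a step, and its children correspond to the outcomes. We make two modifications. Neither changes the acceptance probability, the budgets in Definition~\ref{def:int}, or the single-session property.

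First, all qubits travel towards the central node. In place of receiving a qubit, a node sends half of a fresh Bell pair. The central node teleports the qubit and announces the two bits. The node applies the Pauli correction at the start of its next step, if there is one. Second, every outcome of every step has a single Kraus operator. This is arranged by letting the acting party keep the environment of a Stinespring dilation.

At a vertex $v$, let $N_i$ be the memory of node $i$ and let $Q_i$ be the qubits it has sent, so that $\dim Q_i\le d_q$. The product of its Kraus operators so far is a contraction $V_{i,v}\colon\mathbb C^d\to N_i\otimes Q_i$. The product of those of the central node is a map $W_v$ from $Q_1\otimes\dots\otimes Q_m$ to its memory. No node touches a qubit after sending it, so the overall Kraus operator at $v$ is $W_v\bigotimes_iV_{i,v}$.

We analyze the protocol on $\rho=I/d$. Purify the $i$th copy as $\Phi=d^{-1/2}\sum_\alpha|\alpha\alpha\rangle$, using a \emph{reference} $A_i=\mathbb C^d$ that nobody touches. Put
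\[
\phi_{i,v}=(I_{A_i}\otimes V_{i,v})\Phi,\qquad \Psi_v=W_v\bigotimes_{i=1}^m\phi_{i,v}.
\]
The vertex $v$ is reached with probability $\|\Psi_v\|^2$. Let $\Pi_{i,v}$ be the projector onto the support of the marginal of $\phi_{i,v}$ on $A_iN_i$. Then
\begin{equation}\label{eq:proj}
\operatorname{rank}\Pi_{i,v}\le d_q,\qquad \Pi_{i,v}\Psi_v=\Psi_v .
\end{equation}

A \emph{cut} is a set $\tau$ of vertices that meets every root-to-leaf path exactly once. For a family of operators $Y=(Y_v)$, we write
\[
\av Y_\tau=\sum_{v\in\tau}\langle\Psi_v|Y_v|\Psi_v\rangle .
\]
We usually suppress $v$, and we omit $\tau$ when it is the set of leaves.

\begin{lemma}[No-Signalling]\label{lem:ns}
Let $\tau,\tau'$ be cuts such that $\tau$ comes no later than $\tau'$ on every path. Suppose that, for each $v\in\tau$, the operator $Y_v$ acts only on registers that are untouched between $v$ and $\tau'$. Use the same operator at the descendants of $v$. Then $\av Y_\tau=\av Y_{\tau'}$. In particular, a fixed operator $Y$ on the references has $\av Y_\tau=d^{-m}\tr Y$ for every cut $\tau$.
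\end{lemma}
\begin{proof}
The Kraus operators $L_y$ of each intervening step satisfy $\sum_yL_y^\dagger Y_vL_y=Y_v$. For the last claim, compare with the root.
\end{proof}

\section{Lower Bound Approach}

The acceptance probability of a protocol is $p(\rho)=\tr[M\rho^{\otimes m}]$ for some $0\preceq M\preceq I$. Define its Laplacian by
\[
\Lap p(\rho)=\sum_{a=1}^D\frac{\partial^2}{\partial t^2}\,p\Big(\rho+\frac{tP_a}{d}\Big)\Big|_{t=0}.
\]
All three theorems start from the following lemma, which we prove in Appendix~\ref{app}.

\begin{lemma}\label{lem:reduction}
There is an absolute constant $c>0$ with the following property. If an interactive protocol $\eps$-certifies $I/d$, then there is a protocol without public coins, with the same $m,n_c,n_q$, whose acceptance probability satisfies
\[
|\Lap p(I/d)|\ge c\,d^2/\eps^2 .
\]
If the first protocol is two-way or single-session, then so is the second.
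\end{lemma}

It remains to bound $\Lap p(I/d)$ from above. From now on, the protocol has no public coins and is in normal form. Write $P_a^{(i)}$ for $P_a$ acting on $A_i$, and $F_{ij}$ for the swap of $A_i$ and $A_j$. Set
\[
h_{ij}=\sum_{a=1}^DP_a^{(i)}P_a^{(j)}=dF_{ij}-I,\qquad H=\sum_{i\ne j}h_{ij},\qquad
\Sigma_i=\sum_{\substack{j,k\ne i\\ j\ne k}}h_{ij}\Pi_ih_{ik}.
\]
All these sums are over ordered pairs. Both partial traces of $h_{ij}$ vanish. By Lemma~\ref{lem:ns}, for every cut $\tau$,
\begin{equation}\label{eq:orth}
\av{h_{ij}h_{kl}}_\tau=0\ \text{ if }\{i,j\}\ne\{k,l\},\qquad \av{h_{ij}^2}_\tau=D .
\end{equation}

\begin{lemma}\label{lem:second}
We have $|\Lap p(I/d)|^2\le2m^2d^2$, and also
\[
|\Lap p(I/d)|^2\le 2\sum_{i\ne j}\av{h_{ij}\Pi_i\Pi_jh_{ij}}+4\sum_i\av{\Sigma_i}.
\]
\end{lemma}
\begin{proof}
We have $\tr_A[(Y\otimes I)|\Phi\rangle\langle\Phi|]=Y^\top/d$ and $h_{ij}^\top=h_{ij}$. Differentiating $p$ therefore gives
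\[
\Lap p(I/d)=\sum_{v\text{ accepting leaf}}\langle\Psi_v|H|\Psi_v\rangle .
\]
Let $\Pi=\prod_i\Pi_i$. Since $\Pi\Psi_v=\Psi_v$, Cauchy--Schwarz gives $|\Lap p(I/d)|^2\le\av{H\Pi H}$. This is at most $\av{H^2}=2m(m-1)D$, which proves the first claim.

Now consider a term $\av{h_{ij}\Pi h_{kl}}$. If $s\notin\{i,j\}\cap\{k,l\}$, then $\Pi_s$ commutes with $h_{ij}$ or with $h_{kl}$. It can be moved to that side and absorbed using \eqref{eq:proj}. Disjoint pairs then contribute zero by \eqref{eq:orth}. Equal pairs give the first sum in the statement, and pairs with one common index give the second.
\end{proof}

Let $G_j=d^2\Pi_j$, viewed as an operator on $A\otimes N_j$ with $A=\mathbb C^d$. Let $G_j^{(i)}=d^2F_{ij}\Pi_jF_{ij}$ be the same operator acting on $A_iN_j$. Its expectation is the overlap mentioned in the introduction.

\begin{lemma}\label{lem:pairs}
For every cut $\tau$ and every node $i$,
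\[
\av{\Sigma_i}_\tau+\sum_{j\ne i}\av{h_{ij}\Pi_i\Pi_jh_{ij}}_\tau\le\sum_{j\ne i}\av{h_{ij}\Pi_jh_{ij}}_\tau .
\]
Moreover, $\av{h_{ij}\Pi_jh_{ij}}_\tau\le\av{G_j^{(i)}}_\tau$ for every $j\ne i$.
\end{lemma}
\begin{proof}
Let $u_v=\sum_{j\ne i}\Pi_jh_{ij}\Psi_v$. Absorbing projectors as above, the left side equals $\sum_{v\in\tau}\|\Pi_iu_v\|^2$. The right side equals $\sum_{v\in\tau}\|u_v\|^2$, because the cross terms are $\av{h_{ij}\Pi_j\Pi_kh_{ik}}_\tau=\av{h_{ij}h_{ik}}_\tau=0$. This proves the first claim. For the second, $\av{F_{ij}}_\tau=1/d$, so
\[
\av{h_{ij}\Pi_jh_{ij}}_\tau=\av{G_j^{(i)}}_\tau-2d\av{F_{ij}}_\tau+1=\av{G_j^{(i)}}_\tau-1 .\qedhere
\]
\end{proof}

The bound on the number of announced bits enters through the next lemma. It says that a node which communicates little keeps a highly mixed memory, whatever feedback it hears. Write $g_j=d\,\tr_A\Pi_j$, an operator on $N_j$.

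\begin{lemma}\label{lem:memory}
For a set $J$ of nodes, let $\omega_{J,v}$ be the unnormalized marginal of $\Psi_v$ on $\bigotimes_{j\in J}N_j$. Then
\[
\sum_{v\text{ leaf}}\|\omega_{J,v}\|_\infty\le\min\{1,Kd_q/d\}^{|J|}.
\]
Consequently, $\av{g_j}\le\kappa$ for every $j$.
\end{lemma}
\begin{proof}
The sum is at most $\sum_v\tr\omega_{J,v}=1$. For the other bound, let $Q_J=\bigotimes_{j\in J}Q_j$ and $\eta_{i,v}=\tr_{N_i}[V_{i,v}V_{i,v}^\dagger]/d$. Define a positive semidefinite operator on $Q_J$ by
\[
E_v=\tr_{Q_{J^c}}\Big[W_v^\dagger W_v\Big(I_{Q_J}\otimes\bigotimes_{i\notin J}\eta_{i,v}\Big)\Big].
\]
Since each $V_{j,v}$ is a contraction,
\[
\omega_{J,v}=\tr_{Q_J}\Big[E_v^{1/2}\Big(\bigotimes_{j\in J}\frac{V_{j,v}V_{j,v}^\dagger}{d}\Big)E_v^{1/2}\Big]\preceq d^{-|J|}\tr[E_v]\,I .
\]
We bound $\sum_v\tr E_v$ by the standard device of guessing messages. Fix strings $y_j\in\{0,1\}^{n_c}$ for $j\in J$. Run the protocol on $I/d$, but let each $j\in J$ announce the successive bits of $y_j$ and send maximally mixed qubits. A leaf $v$ that is consistent with these strings is reached with probability $\tr[E_v]/\dim Q_J$. These probabilities sum to one. Every leaf is consistent with at least one of the $K^{|J|}$ choices of strings, so $\sum_v\tr E_v\le(Kd_q)^{|J|}$.

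Finally, $0\preceq g_j\preceq d^2I$ and $\tr g_j\le d\,d_q$. Taking $J=\{j\}$ gives
\[
\av{g_j}\le\min\big\{d^2,\ d\,d_q\min\{1,Kd_q/d\}\big\}=\kappa .\qedhere
\]
\end{proof}

\section{Two-Way Lower Bound}

Theorem~\ref{thm:twoway} follows at once from Lemma~\ref{lem:reduction} and the following bound.

\begin{lemma}\label{lem:twoway}
Every two-way protocol without public coins has $|\Lap p(I/d)|^2\le2m^2Kd_q^2$.
\end{lemma}
\begin{proof}
We may assume that all programs run to completion, since the central node can supply dummy messages. The \emph{view} $y$ of node $i$ is the string of bits that it sends and receives in the original protocol. The views form a prefix-free set of strings of length at most $n_c$, so there are at most $K$ of them.

Pass to normal form, choosing the dilations of node $i$ as functions of its view so far. Then $V_{i,v}$ depends only on $y$ and on the teleportation corrections. A Pauli operator on the retained half of a fresh Bell pair has the same effect as its transpose on the half that was sent. Hence $V_{i,v}=(I\otimes U_{i,v})V_{i,y}$, where $U_{i,v}$ is a unitary on $Q_i$ and $V_{i,y}$ depends only on the view.

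For $z\in\mathbb R^D$, write $P(z)=\sum_{a\ge1}z_aP_a$. The subspace
\[
\mathcal K_i=\big\{z\in\mathbb R^D:\ \tr_{N_i}[V_{i,y}P(z)V_{i,y}^\dagger]=0\text{ for all views }y\big\}
\]
has codimension at most $Kd_q^2$. Let $R_i$ be the orthogonal projector onto $\mathcal K_i^\perp$. For all matrices $X_1,\dots,X_m$,
\[
\tr\Big[M\bigotimes_iX_i\Big]=\sum_{v\text{ accepting leaf}}\tr\Big[W_v^\dagger W_v\bigotimes_i\tr_{N_i}[V_{i,v}X_iV_{i,v}^\dagger]\Big].
\]
This expression is unchanged when $X_i=P(z)$ is replaced by $P(R_iz)$. In the rest of this proof, let $P_a^{(i)}$ act on the $i$th input. We obtain
\[
\Lap p(I/d)=d^{-m}\sum_{i\ne j}\sum_{a=1}^D\tr\big[MP_a^{(i)}P_a^{(j)}\big]=d^{-m}\tr[MH'],
\]
where
\[
H'=2\sum_{i<j}\sum_{a,b=1}^D(R_iR_j)_{ab}\,P_a^{(i)}P_b^{(j)}.
\]
The operators $P_a^{(i)}P_b^{(j)}$ in this sum are orthonormal for the normalized trace. By Cauchy--Schwarz and $0\preceq M\preceq I$,
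\[
|\Lap p(I/d)|^2\le d^{-m}\tr[H'^2]=4\sum_{i<j}\|R_iR_j\|_2^2\le2m^2Kd_q^2 .\qedhere
\]
\end{proof}

\section{Single-Session Lower Bound}

Fix a single-session protocol. For each node $i$ we define two cuts. On each path, $s_i$ is the first vertex at which $i$ is about to send a qubit. The cut $e_i$ is the first vertex, at or after $s_i$, at which a different node is about to act. In either case we take the leaf if there is no such vertex. No other node acts between $s_i$ and $e_i$, and node $i$ does not act after $e_i$.

At a vertex $v$ no later than $s_i$, node $i$ has sent no qubit, so $\phi_{i,v}$ is a tensor factor of $\Psi_v$. If $v$ has positive probability, let $B_{i,v}$ be $d$ times the normalized marginal of $\phi_{i,v}$ on $A_i$. After $s_i$, keep $B_{i,v}$ constant. Thus $0\preceq B_{i,v}\preceq dI$. We write $B_i$ for its value at a random leaf, and put $B=\sum_iB_i$. For a $d\times d$ matrix $X$, define
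\[
g_j(X)=d\,\tr_A[(X\otimes I)\Pi_j].
\]
This is a positive linear map with $g_j(I)=g_j$. Since $\Pi_j\preceq I$, it satisfies $g_j(X)\preceq d\,\tr[X]\,I$ for $X\succeq0$.

We state two lemmas, derive the theorem from them, and then prove them.

\begin{lemma}\label{lem:stop}
$|\Lap p(I/d)|^2\le8\sum_j\av{g_j(B)}$.
\end{lemma}

\begin{lemma}\label{lem:chernoff}
For every real $t$, we have $\E\tr(B-tI)_+\le d^2\,2^{(2m-t)/d}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:session}]
Take the protocol given by Lemma~\ref{lem:reduction}, and set $t=2m+d\log(d^2/\kappa)$. Since $B\preceq tI+(B-tI)_+$, Lemmas~\ref{lem:memory} and~\ref{lem:chernoff} give
\[
\av{g_j(B)}\le t\kappa+d\kappa=\kappa\big(2m+d\log(2d^2/\kappa)\big)\le2\kappa\big(m+d^2/\sqrt\kappa\big).
\]
The last step uses $\log(2x^2)\le2x$ for $x=d/\sqrt\kappa\ge1$. Put $m_0=d^2/(\sqrt\kappa\,\eps^2)$. By Lemma~\ref{lem:stop},
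\[
c^2\kappa m_0^2\le|\Lap p(I/d)|^2\le16\kappa\,m(m+m_0),
\]
and so $m=\Omega(m_0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
For $i\ne j$, let $w_{ij}=\av{G_j^{(i)}}_{s_i}$. We bound both sums in Lemma~\ref{lem:second} in terms of the $w_{ij}$, and then bound $w_{ij}$.

\emph{Terms with three indices.} After $e_i$, the projector $\Pi_i$ is constant and $N_i$ is untouched. Between $s_i$ and $e_i$, the same is true of $\Pi_j$ and $N_j$ for every $j\ne i$. Lemmas~\ref{lem:ns} and~\ref{lem:pairs} therefore give
\[
\av{\Sigma_i}=\av{\Sigma_i}_{e_i}\le\sum_{j\ne i}\av{G_j^{(i)}}_{e_i}=\sum_{j\ne i}w_{ij}.
\]

\emph{Terms with two indices.} Let $\chi_{ij}$ be the indicator that $s_j$ comes no later than $s_i$. It is determined at $s_i$. If $\chi_{ij}=1$, then node $j$ does not act after $s_i$. Indeed, either $s_i$ is a leaf, or $j$ has already sent a qubit and $i$ is about to act. Hence
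\[
\av{\chi_{ij}h_{ij}\Pi_jh_{ij}}=\av{\chi_{ij}h_{ij}\Pi_jh_{ij}}_{s_i}\le\av{h_{ij}\Pi_jh_{ij}}_{s_i}\le w_{ij}.
\]
At every leaf $\chi_{ij}+\chi_{ji}\ge1$, so $\Pi_i\Pi_j\preceq\chi_{ij}\Pi_j+\chi_{ji}\Pi_i$. It follows that $\av{h_{ij}\Pi_i\Pi_jh_{ij}}\le w_{ij}+w_{ji}$. By Lemma~\ref{lem:second},
\begin{equation}\label{eq:w}
|\Lap p(I/d)|^2\le8\sum_{i\ne j}w_{ij}.
\end{equation}

\emph{Bounding $w_{ij}$.} At a vertex of $s_i$, the reference $A_i$ is in the state $B_i/d$ and is in tensor product with $N_j$. Thus $w_{ij}=\av{g_j(B_i)}_{s_i}$. We claim that this quantity can only grow when we pass to the leaves. By \eqref{eq:basis}, for $X\succeq0$,
\[
\langle\Psi_v|g_j(X)|\Psi_v\rangle=\sum_{a=0}^D\|\Pi_{j,v}X^{1/2}P_a\Psi_v\|^2,
\]
where $X^{1/2}P_a$ acts on $A_j$. Since $B_i$ is constant after $s_i$, it suffices to show the following. For every fixed operator $Y$ on $A_j$, and every vertex $v$ with children $v'$,
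\begin{equation}\label{eq:mono}
\|\Pi_{j,v}Y\Psi_v\|^2\le\sum_{v'}\|\Pi_{j,v'}Y\Psi_{v'}\|^2 .
\end{equation}
If $j$ does not act at $v$, this is an equality. Otherwise, let $L_{v'}$ be its Kraus operators. They commute with $Y$. Because $\phi_{j,v'}=L_{v'}\phi_{j,v}$, we have $(I-\Pi_{j,v'})L_{v'}\Pi_{j,v}=0$. Therefore
\[
\sum_{v'}\|(I-\Pi_{j,v'})Y\Psi_{v'}\|^2\le\sum_{v'}\|L_{v'}(I-\Pi_{j,v})Y\Psi_v\|^2=\|(I-\Pi_{j,v})Y\Psi_v\|^2 .
\]
Subtracting this from $\sum_{v'}\|Y\Psi_{v'}\|^2=\|Y\Psi_v\|^2$ proves \eqref{eq:mono}.

We conclude that $w_{ij}\le\av{g_j(B_i)}$. Substitute this into \eqref{eq:w} and add the nonnegative terms with $i=j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chernoff}]
At the root, $B_{i,v}=I$. The matrix $B_{i,v}$ changes only when node $i$ announces a bit before $s_i$. Since $\phi_{i,v}$ is then a tensor factor of $\Psi_v$, the child $v'$ has conditional probability $\|\phi_{i,v'}\|^2/\|\phi_{i,v}\|^2$. The marginals of the vectors $\phi_{i,v'}$ on $A_i$ add up to that of $\phi_{i,v}$. So each $B_{i,v}$ is a martingale, and at most one of them moves in any step.

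By Lemma~\ref{lem:lieb} and Jensen's inequality, $\tr\exp\sum_i\ln(I+B_{i,v}/d)$ is a supermartingale. We have $\ln(1+x)\ge x\ln2$ on $[0,1]$, and $\tr\exp$ is monotone. Hence
\[
\E\tr2^{B/d}\le d\,(1+1/d)^m\le d\,2^{2m/d}.
\]
The lemma follows from $(x-t)_+\le d\,2^{(x-t)/d}$.
\end{proof}

\section{General Interactive Lower Bound}

In a general protocol, all nodes may be entangled with one another while they are still communicating, so the stopping argument is unavailable. We bound the overlaps directly. Let $\mu=\min\{\kappa,d\}$.

\begin{lemma}\label{lem:overlap}
$\displaystyle\sum_{i\ne j}\av{G_j^{(i)}}\le m\kappa\big(m+4d+4\sqrt{md\mu}\big)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take the protocol given by Lemma~\ref{lem:reduction}. The first bound of Lemma~\ref{lem:second} gives $m=\Omega(d/\eps^2)$, so $d=O(m)$. The second bound, together with Lemmas~\ref{lem:pairs} and~\ref{lem:overlap}, gives
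\[
\frac{c^2d^4}{\eps^4}\le4\sum_{i\ne j}\av{G_j^{(i)}}=O\big(m^2\kappa+m^{3/2}\kappa\sqrt{d\mu}\big).
\]
Thus either $m=\Omega(d^2/(\sqrt\kappa\,\eps^2))$, or
\[
m^3=\Omega\Big(\frac{d^7}{\kappa^2\mu\,\eps^8}\Big)=\Omega\Big(\Big(\frac{d^2}{\sqrt\kappa\,\eps^2}\Big)^3\cdot\frac{d}{\eps^2\sqrt\kappa\,\mu}\Big).
\]
The last factor is at least $1$ if $\kappa^{3/2}\le d/\eps^2$ or $\sqrt\kappa\le\eps^{-2}$.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:overlap}}

Expand $G_j=\sum_{a=0}^DP_a\otimes g_{j,a}$, where $g_{j,a}=d\,\tr_A[P_a\Pi_j]$ is a Hermitian operator on $N_j$ and $g_{j,0}=g_j$. We first bound the correlations between these coefficients. Let $\Gamma_{jl}=\sum_{a=0}^Dg_{j,a}g_{l,a}$.

\begin{lemma}\label{lem:gamma}
We have $\av{\Gamma_{jj}}\le d^2\kappa$, and $|\av{\Gamma_{jl}}|\le d\kappa\mu$ for $j\ne l$.
\end{lemma}
\begin{proof}
Since $G_j^2=d^2G_j$, we have $\Gamma_{jj}=\frac1d\tr_A[G_j^2]=d^2g_j$. The first claim now follows from Lemma~\ref{lem:memory}. By Cauchy--Schwarz it implies $|\av{\Gamma_{jl}}|\le d^2\kappa$, which is the second claim when $\kappa\ge d$.

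Suppose that $\kappa<d$, so that $\kappa=\min\{Kd_q^2,d\,d_q\}$. Letting $\Pi_j$ and $\Pi_l$ act on a common copy of $A$, we have $\Gamma_{jl}=d^3\tr_A[\Pi_j\Pi_l]$. Take unit vectors $u=\sum_\alpha|\alpha\rangle\otimes u_\alpha$ in $A\otimes N_j$ and $w=\sum_\alpha|\alpha\rangle\otimes w_\alpha$ in $A\otimes N_l$. Then
\[
\big(|u\rangle\langle u|\otimes I_{N_l}\big)\big(|w\rangle\langle w|\otimes I_{N_j}\big)=\big(|u\rangle\otimes I_{N_l}\big)\Big(\sum_\alpha|w_\alpha\rangle\langle u_\alpha|\Big)\big(\langle w|\otimes I_{N_j}\big).
\]
The outer factors on the right are contractions, so this operator has trace norm at most $\sum_\alpha\|w_\alpha\|\|u_\alpha\|\le1$. Each of $\Pi_j$ and $\Pi_l$ is a sum of at most $d_q$ rank-one projectors, and the partial trace does not increase the trace norm. Hence $\|\Gamma_{jl}\|_1\le d^3d_q^2$, as an operator on $N_jN_l$, at every leaf. Lemma~\ref{lem:memory} with $J=\{j,l\}$ gives
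\[
|\av{\Gamma_{jl}}|\le d^3d_q^2\min\{1,Kd_q/d\}^2=d\kappa^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
We have $G_j^{(i)}=g_j+\sum_{a\ge1}P_a^{(i)}g_{j,a}$. Let $S$ be a uniformly random set of nodes. By Lemma~\ref{lem:memory},
\begin{equation}\label{eq:split}
\sum_{i\ne j}\av{G_j^{(i)}}\le m^2\kappa+4\,\E_S\sum_{a=1}^D\ \sum_{i\in S,\,j\notin S}\av{P_a^{(i)}g_{j,a}} .
\end{equation}
Fix $S$. Define the following vectors, where the direct sums are over leaves:
\[
x_a=\bigoplus_v\sum_{i\in S}\Pi_iP_a^{(i)}\Psi_v,\qquad y_a=\bigoplus_v\sum_{j\notin S}g_{j,a}\Psi_v .
\]
For $i\ne j$, the projector $\Pi_i$ commutes with $g_{j,a}$ and fixes $\Psi_v$. The quantity inside the expectation in \eqref{eq:split} is therefore $\sum_{a\ge1}\langle x_a,y_a\rangle$.

For $a\ge1$ and $i\ne k$, we have $\av{P_a^{(i)}\Pi_i\Pi_kP_a^{(k)}}=\av{P_a^{(i)}P_a^{(k)}}=0$ by Lemma~\ref{lem:ns}. Using \eqref{eq:basis} and Lemma~\ref{lem:memory},
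\[
\sum_{a=1}^D\|x_a\|^2=\sum_{i\in S}\sum_{a=1}^D\av{P_a^{(i)}\Pi_iP_a^{(i)}}\le\sum_{i\in S}\av{g_i}\le m\kappa .
\]
By Lemma~\ref{lem:gamma},
\[
\sum_{a=1}^D\|y_a\|^2\le\sum_{a=0}^D\|y_a\|^2=\sum_{j,l\notin S}\av{\Gamma_{jl}}\le md^2\kappa+m^2d\kappa\mu .
\]
Cauchy--Schwarz now gives $\big|\sum_{a\ge1}\langle x_a,y_a\rangle\big|\le m\kappa\big(d+\sqrt{md\mu}\big)$. Substituting this into \eqref{eq:split} completes the proof.
\end{proof}

\section{Conclusion}

The public-coin protocol of \cite{Che26} is optimal among two-way protocols in the whole range for which it was designed, and among single-session protocols for every budget. It is optimal among all interactive protocols in the range of Theorem~\ref{thm:general}. We mention two questions that remain.

\paragraph{Long Messages with Unrestricted Interaction.} Our bound for general protocols falls short of the upper bound when $\kappa$ is much larger than both $(d/\eps^2)^{2/3}$ and $\eps^{-4}$. For $n_c+n_q\le\log d$, Theorems~\ref{thm:twoway} and~\ref{thm:session} show that a better protocol would need two features at once. Its nodes would have to read more bits than their budget, and it would have to return to nodes that have already exchanged qubits.

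\paragraph{Free Entanglement.} The central node can distribute any entangled state with at most $e$ qubits per node. Theorems~\ref{thm:twoway} and~\ref{thm:general} therefore apply to such prior entanglement, with $n_q+e$ in place of $n_q$. Our arguments give nothing beyond the centralized bound when the amount of multipartite entanglement is unlimited.

\appendix
\section{Proof of Lemma~\ref{lem:reduction}}\label{app}

\begin{proof}
Let $p$ be the acceptance probability of the given protocol, averaged over its coins. Let $\beta_1,\dots,\beta_D$ be independent standard Brownian motions, and put
\[
Z_t=\sum_{a=1}^D\beta_a(t)P_a,\qquad \rho_t=\frac{I+Z_t}{d}.
\]
We use two standard facts. First, $Z_T/\sqrt{dT}$ is distributed as the traceless part of a $d\times d$ GUE matrix with entries of unit variance. Such a matrix has expected operator norm $O(\sqrt d)$ (see \cite[Section 4.4]{Ver18}), so $\E\|Z_T\|_\infty\le C_0d\sqrt T$ for an absolute constant $C_0$. Second, $\|Z_T\|_2^2/(dT)$ has the $\chi^2$ distribution with $D\ge3$ degrees of freedom. Hence there is an absolute constant $c_0>0$ such that $\|Z_T\|_2^2\ge c_0Td^3$ with probability at least $0.95$.

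Choose
\[
T=\Big(\frac{20C_0\,\eps}{c_0\,d}\Big)^2,\qquad \lambda=20C_0d\sqrt T=\frac{400C_0^2}{c_0}\,\eps ,
\]
and take $\eps_0$ small enough that $\lambda\le1/2$. Let $\theta$ be the minimum of $T$ and the first time at which $\|Z_t\|_\infty=\lambda$. For $t\le\theta$, the matrix $\rho_t$ is a state with $\rho_t\succeq I/(2d)$.

The process $\|Z_t\|_\infty$ is a continuous submartingale. By Doob's inequality, it stays below $\lambda$ on $[0,T]$ with probability at least $0.95$. So with probability at least $0.9$, we have both $\theta=T$ and
\[
\|\rho_T-I/d\|_1\ge\frac{\|Z_T\|_2^2}{d\,\|Z_T\|_\infty}\ge\frac{c_0Td^2}{\lambda}=\eps .
\]
Correctness of the protocol gives $\E\,p(\rho_\theta)\le0.9\cdot\frac13+0.1=\frac25$, while $p(I/d)\ge\frac23$. Since $p$ is a polynomial and the stopped process is bounded, It\^o's formula gives
\[
\E\,p(\rho_\theta)-p(I/d)=\frac12\,\E\int_0^\theta\Lap p(\rho_t)\,\mathrm dt .
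\]
Thus some state $\rho^*\succeq I/(2d)$ satisfies $|\Lap p(\rho^*)|\ge8/(15T)$.

The matrix $\rho'=2\rho^*-I/d$ is a state. Modify the protocol so that each node first replaces its copy by $\rho'$, independently with probability $1/2$. This channel can be absorbed into the node's first local operation. The budgets are unchanged, and so are the two-way and single-session properties. The new acceptance probability is $\tilde p(\rho)=p(\rho/2+\rho'/2)$, and therefore
\[
|\Lap\tilde p(I/d)|=\frac14|\Lap p(\rho^*)|\ge\frac{2}{15T}=\frac{c\,d^2}{\eps^2},\qquad c=\frac{2}{15}\Big(\frac{c_0}{20C_0}\Big)^2 .
\]
Finally, $\Lap\tilde p(I/d)$ is linear in the acceptance operator, which is an average over the public coins. Some fixed value of the coins therefore attains the same bound.
\end{proof}

\end{document}
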